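# Strong Duality for the CDT Subproblem: A Short Proof of the Ai–Zhang Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a quadratic function over the unit ball, subject to one more quadratic inequality that need not be convex. Under the Slater condition, Ai and Zhang proved that this problem has a positive duality gap if and only if an arbitrary optimal primal-dual pair of its semidefinite programming (SDP) relaxation has a certain Property $\mathcal I$. We give a short proof of this theorem under the same assumptions. An optimal matrix is an average of rank-one matrices formed from the points of a ball or a sphere. A gap forces this set to be disconnected, hence to consist of two points, and this is Property $\mathcal I$. Apart from SDP duality, the proof needs only elementary linear algebra and the intermediate value theorem. The argument also yields the multiplier form of the theorem, and an optimal solution when there is no gap.

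**Keywords:** CDT subproblem, strong Lagrangian duality, SDP relaxation, rank-one decomposition, connectedness.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26.

## 1 Introduction

The subject of this paper is the quadratic program

$$
(QP)\qquad
\begin{array}{ll}
\text{minimize} & q_0(x)=x^TQ_0x-2b_0^Tx\\
\text{subject to} & q_1(x)=x^Tx-1\le 0,\\
& q_2(x)=x^TQ_2x-2b_2^Tx+c_2\le 0,
\end{array}
$$

where $x\in\mathbb R^n$ and $Q_0,Q_2$ are arbitrary symmetric matrices. We assume throughout the *Slater condition*: some $x$ satisfies both constraints strictly. With $Q_2\succeq0$, this is the subproblem of the trust region method of Celis, Dennis and Tapia [6], called the CDT subproblem. With the ball constraint alone the SDP relaxation is tight, as Sturm and Zhang [11] showed by a rank-one decomposition. With both constraints it may not be. Sufficient conditions for tightness were found by Chen and Yuan [7], Ye and Zhang [13], and Beck and Eldar [4]. Ai and Zhang [3] then obtained a necessary and sufficient condition, restated below as Theorem 4.2.

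The proof in [3] first refines the decomposition of [11] so as to control two quadratic forms at once. It then examines four ways in which Property $\mathcal I$ can fail, and refers to [13] for one of them. Cheng and Martins [8] extended the theorem to two possibly nonconvex constraints, with a proof in five cases. Ai, Liang and Yuan [2] extended it to homogeneous problems with three real or four complex constraints, by a case analysis resting on decomposition theorems from [1, 3]. Both extensions assume that the relaxation and its dual are strictly feasible. We do not treat these extensions here.

Closest in spirit to the present paper is the work of Consolini and Locatelli [9]. For two strictly convex constraints, they rederive the exactness condition from a trust region subproblem that depends on a multiplier, and whose solution set is connected unless it consists of two points. (We describe [9] from memory, and claim no priority for the use of connectedness.) Connectedness of quadratic level sets is also central to Nguyen and Sheu [10].

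Our proof combines connectedness with the averaging over sign vectors that Ben-Tal and Nemirovski [5] use to prove the S-lemma. Neither idea is new. The contribution is the observation that, applied to one set attached to the dual solution, they give the whole theorem at once. No decomposition for two forms is needed, and no S-lemma, theory of the trust region subproblem, or variation of the multiplier. Vanishing multipliers and the different ranks require no separate treatment. The only result we quote is SDP duality.

Section 2 introduces the set just mentioned, Section 3 decomposes the optimal matrix over it, and Section 4 proves the theorem. Sections 5 and 6 are supplements, giving the multiplier form of the condition and the retrieval of an optimal solution.

We write $A\bullet B=\operatorname{tr}AB$ for symmetric matrices, $v(\cdot)$ for the optimal value of a problem, and $\bar x=(1,x^T)^T$ for $x\in\mathbb R^n$.

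## 2 The SDP relaxation and complementarity

Put

$$
M_0=\begin{bmatrix}0&-b_0^T\\-b_0&Q_0\end{bmatrix},\quad
M_1=\begin{bmatrix}-1&0\\0&I\end{bmatrix},\quad
M_2=\begin{bmatrix}c_2&-b_2^T\\-b_2&Q_2\end{bmatrix},\quad
I_{00}=\begin{bmatrix}1&0\\0&0\end{bmatrix},
$$

so that $q_i(x)=M_i\bullet\bar x\bar x^T$. The SDP relaxation of $(QP)$ and its dual are

$$
\begin{array}{ll}
(SP)\quad & \min\{M_0\bullet X:\ M_1\bullet X\le0,\ M_2\bullet X\le0,\ I_{00}\bullet X=1,\ X\succeq0\},\\[1mm]
(SD)\quad & \max\{y_0:\ Z=M_0-y_0I_{00}+y_1M_1+y_2M_2\succeq0,\ y_1,y_2\ge0\}.
\end{array}
$$

The SDP duality theorem [5, 12] states that if an SDP and its dual are both strictly feasible, then their optimal values are attained and equal. It applies here. For $(SP)$, take $\bar x\bar x^T+\varepsilon\operatorname{diag}(0,I)$ with $x$ a Slater point and $\varepsilon>0$ small. For $(SD)$, take $y_2=1$, then $y_1$ large, then $-y_0$ large.

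Fix any optimal pair $\hat X$ and $(\hat Z,\hat y_0,\hat y_1,\hat y_2)$. For every $X$ feasible for $(SP)$,

$$
M_0\bullet X-\hat y_0=\hat Z\bullet X+\hat y_1(-M_1\bullet X)+\hat y_2(-M_2\bullet X)
$$

is a sum of three nonnegative terms. Hence a feasible $X$ is optimal if and only if

$$
\hat ZX=0,\qquad \hat y_1M_1\bullet X=0,\qquad \hat y_2M_2\bullet X=0. \tag{2.1}
$$

We collect the requirements that do not involve $q_2$ in the sets

$$
L=\{x\in\mathbb R^n:\ \hat Z\bar x=0\},\qquad
C=\{x\in L:\ q_1(x)\le0,\ \hat y_1q_1(x)=0\}.
$$

**Lemma 2.1.** *We have $v(SP)=v(QP)$ if and only if some $x\in C$ satisfies*

$$
q_2(x)\le0,\qquad \hat y_2q_2(x)=0. \tag{2.2}
$$

*Every such $x$ is optimal for $(QP)$.*

**Proof.** By compactness, $(QP)$ attains its minimum. So the two values agree exactly when some matrix $\bar x\bar x^T$ is optimal for $(SP)$, and then $x$ is optimal for $(QP)$. Now apply (2.1) to $X=\bar x\bar x^T$. $\square$

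**Lemma 2.2.** *Suppose that $C\ne\emptyset$. Then $\operatorname{rank}\hat Z=n-\dim L$. If $\hat y_1>0$ and $L$ is a line, then $C$ has at most two points. Otherwise $C$ is connected.*

**Proof.** The affine space $L$ is a nonempty section of $\ker\hat Z$ by the hyperplane where the first coordinate is $1$, so $\dim\ker\hat Z=\dim L+1$. If $\hat y_1=0$, then $C$ is the intersection of $L$ with the unit ball, which is convex. If $\hat y_1>0$, then $C$ is the intersection of $L$ with the unit sphere, which is a point or a sphere in $L$. A sphere in a line has two points, and a sphere in a space of dimension at least two is connected. $\square$

## 3 A rank-one decomposition by averaging over signs

If $w=(t,z^T)^T\neq0$ and $w^TM_1w=\|z\|^2-t^2\le0$, then $t\ne0$. In other words,

$$
w\ne0,\ \ w^TM_1w\le0\quad\Longrightarrow\quad w=t\bar x\ \text{ for some } t\ne0,\ x\in\mathbb R^n. \tag{3.1}
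$$

The next lemma also follows from [11]. We prove it directly by the device from [5].

**Lemma 3.1.** *There are finitely many points $x_k\in C$ and weights $p_k>0$ such that*

$$
\hat X=\sum_k p_k\,\bar x_k\bar x_k^T. \tag{3.2}
$$

**Proof.** Write $\hat X=VV^T$, where $V$ has $r\ge1$ linearly independent columns. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $V^TM_1V$ is diagonal. The average of $ss^T$ over $s\in\{-1,1\}^r$ is the identity, so $\hat X$ is the average of $ww^T$ over the vectors $w=Vs$. Each such $w$ is nonzero, lies in the range of $\hat X$, and satisfies

$$
w^TM_1w=\operatorname{tr}(V^TM_1V)=M_1\bullet\hat X\le0 .
$$

By (3.1), $w=t\bar x$ with $t\neq0$, and $t^2q_1(x)=M_1\bullet\hat X$. Conditions (2.1) for $\hat X$ now give $x\in C$. The weight of this point is $2^{-r}t^2$. $\square$

## 4 Strong duality: proof of the Ai–Zhang condition

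The following are Definition 4.1 and Theorem 4.2 of [3].

**Definition 4.1.** *An optimal pair $\hat X$ and $(\hat Z,\hat y_0,\hat y_1,\hat y_2)$ has Property $\mathcal I$ if:*

1. $\hat y_1\hat y_2\ne0$;
2. $\operatorname{rank}\hat Z=n-1$;
3. $\operatorname{rank}\hat X=2$, *and $\hat X=\hat x_1\hat x_1^T+\hat x_2\hat x_2^T$ for some vectors with*
$$\hat x_1^TM_1\hat x_1=\hat x_2^TM_1\hat x_2=0,\qquad (\hat x_1^TM_2\hat x_1)(\hat x_2^TM_2\hat x_2)<0 .$$

**Theorem 4.2 (Ai and Zhang).** *Let $(QP)$ satisfy the Slater condition, and take any optimal pair for $(SP)$ and $(SD)$. Then $v(SP)<v(QP)$ if and only if this pair has Property $\mathcal I$.*

**Proof.** *Part 1. A gap implies Property $\mathcal I$.* By (3.2),

$$
\sum_k p_k\,q_2(x_k)=M_2\bullet\hat X\le0, \tag{4.1}
$$

so one of the points $x_k$, say $x_-$, has $q_2(x_-)\le0$. By Lemma 2.1, no point of $C$ satisfies (2.2). Therefore $\hat y_2>0$, and $q_2$ has no zero on $C$. In particular $q_2(x_-)<0$. Since $\hat y_2>0$, the sum in (4.1) is zero by (2.1), so another of the points, say $x_+$, has $q_2(x_+)>0$.

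Thus $q_2$ changes sign on $C$ without vanishing there, and $C$ is disconnected. By Lemma 2.2, $\hat y_1>0$, $L$ is a line, $\operatorname{rank}\hat Z=n-1$, and $C=\{x_-,x_+\}$. Collecting terms in (3.2) gives

$$
\hat X=\alpha\,\bar x_-\bar x_-^T+\beta\,\bar x_+\bar x_+^T,\qquad \alpha,\beta>0 .
$$

This matrix has rank two because $x_-\ne x_+$. As $q_1(x_\pm)=0$, the vectors $\hat x_1=\sqrt\alpha\,\bar x_-$ and $\hat x_2=\sqrt\beta\,\bar x_+$ satisfy condition 3.

*Part 2. Property $\mathcal I$ implies a gap.* The vectors $\hat x_1,\hat x_2$ form a basis of the range of $\hat X$, so $\hat Z$ annihilates them. By (3.1) and condition 3, they are nonzero multiples of $\bar x_-$ and $\bar x_+$, in some order, for two points $x_\pm\in C$ with $q_2(x_-)<0<q_2(x_+)$. By conditions 1 and 2 and Lemma 2.2, $L$ is a line and $C$ has no other point. Since $\hat y_2>0$, neither point satisfies (2.2). Lemma 2.1 gives $v(SP)<v(QP)$. $\square$

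## 5 The condition in terms of Lagrangian multipliers

For $\lambda,\mu\ge0$ let $\ell=q_0+\lambda q_1+\mu q_2$ and $H=Q_0+\lambda I+\mu Q_2$. The matrix $Z=M_0-y_0I_{00}+\lambda M_1+\mu M_2$ satisfies

$$
\bar x^TZ\bar x=\ell(x)-y_0. \tag{5.1}
$$

By homogeneity and continuity, $Z\succeq0$ if and only if $\ell\ge y_0$ everywhere. So $(SD)$ is the Lagrangian dual of $(QP)$, and strong duality means $v(SP)=v(QP)$. The next two statements are Definition 5.1 and Theorem 5.2 of [3].

**Definition 5.1.** *Multipliers $\lambda,\mu$ have Property $\mathcal I'$ if:*

1. $\lambda>0$ *and* $\mu>0$;
2. $H\succeq0$ *and* $\operatorname{rank}H=n-1$;
3. *the system $Hx=b_0+\mu b_2$ has solutions $x_-,x_+$ of unit length with $q_2(x_-)<0<q_2(x_+)$.*

**Theorem 5.2 (Ai and Zhang).** *Under the Slater condition, strong duality fails for $(QP)$ if and only if some multipliers have Property $\mathcal I'$.*

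**Proof.** "$\Longrightarrow$": Take $(\lambda,\mu)=(\hat y_1,\hat y_2)$. Then $H\succeq0$, being a principal submatrix of $\hat Z$. By Part 1 above, both multipliers are positive and $L$ is a line through the unit vectors $x_\pm$. By (5.1), $L$ is the set of minimizers of the convex function $\ell$, which is the solution set of $Hx=b_0+\mu b_2$. Hence $\operatorname{rank}H=n-1$.

"$\Longleftarrow$": The minimizers of $\ell$ form the line through $x_-$ and $x_+$. With $y_0=\min\ell$, the tuple $(Z,y_0,\lambda,\mu)$ is feasible for $(SD)$. Choose $p\in(0,1)$ with $p\,q_2(x_-)+(1-p)q_2(x_+)=0$, and put

$$X=p\,\bar x_-\bar x_-^T+(1-p)\bar x_+\bar x_+^T.$$

Then $X$ is feasible for $(SP)$ with $M_1\bullet X=M_2\bullet X=0$, so $M_0\bullet X=p\,\ell(x_-)+(1-p)\ell(x_+)=y_0$. We thus have an optimal pair. For this pair $C=\{x_-,x_+\}$ by (5.1), and Lemma 2.1 gives a gap. $\square$

## 6 Retrieving an optimal solution

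The sum (3.2) has $2^r$ terms, but at most two of them need to be computed. We find them by the standard method of conditional expectations.

**Proposition 6.1.** *Suppose that the Slater condition holds and $v(SP)=v(QP)$. An optimal solution of $(QP)$ can be computed from an exact optimal pair by one symmetric eigendecomposition, polynomially many arithmetic operations, comparisons and square roots, and the solution of at most one univariate equation of degree at most four.*

**Proof.** Compute the matrix $V$ of Lemma 3.1 by a Cholesky factorization and an eigendecomposition, and put $B=V^TM_2V$. For $s\in\{-1,1\}^r$,

$$
(Vs)^TM_2(Vs)=M_2\bullet\hat X+2\sum_{j}s_j\sum_{i<j}B_{ij}s_i .
$$

Choose $s_1,s_2,\dots,s_r$ in turn so that each term of the outer sum is nonpositive. This yields $x_-\in C$ with $q_2(x_-)\le0$. If $x_-$ satisfies (2.2), we are done. If not, then $\hat y_2>0$, $q_2(x_-)<0$ and $M_2\bullet\hat X=0$. The opposite rule for the signs then yields $x_+\in C$ with $q_2(x_+)\ge0$. By Lemma 2.1 it suffices to find a zero of $q_2$ on $C$, so we may assume that $q_2(x_+)>0$.

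If $\hat y_1=0$, the segment from $x_-$ to $x_+$ lies in $C$, and a quadratic equation gives a zero on it.

If $\hat y_1>0$, then $\dim L\ge2$, for otherwise $C=\{x_-,x_+\}$ and there would be a gap. A plane in $L$ through $x_-$ and $x_+$ meets the unit sphere in a circle contained in $C$. Let $c$ be its center, let $e=c-x_-$, and let $f$ be a vector parallel to the plane with $f\perp e$ and $\|f\|=\|e\|$. The curve

$$
x(\tau)=c+\frac{1-\tau^2}{1+\tau^2}\,e+\frac{2\tau}{1+\tau^2}\,f,\qquad\tau\in\mathbb R,
$$

covers the circle except for $x_-$. The quartic polynomial $(1+\tau^2)^2q_2(x(\tau))$ has leading coefficient $q_2(x_-)<0$, and it is positive where $x(\tau)=x_+$. It therefore has a real root, which gives the required zero. $\square$
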